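\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,algorithm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\oxi}{\overline{\xi}}
\newcommand{\jp}[1]{\langle #1\rangle}

\begin{document}

\begin{center}
{\Large\textbf{Filtering Smooth Elliptic McKean--Vlasov SDEs: Optimal Cost in the Accuracy and a Gevrey Threshold in the Time Horizon}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the cost of filtering a discretely observed McKean--Vlasov stochastic differential equation (SDE) in a fixed dimension $d$. The coefficients are bounded with bounded derivatives of all orders, the diffusion is uniformly elliptic, and the likelihood is bounded above and below with $s$ bounded derivatives. For $s=2$ and a fixed horizon, Awadelkarim and Jasra obtain a mean square error of $\mathcal{O}(\epsilon^2)$ at cost $\mathcal{O}(\epsilon^{-4}\log(\epsilon)^2)$. We give a recursive filter whose cost over $T$ observations, counted in real arithmetic, is $\mathcal{O}(T^{\kappa}\epsilon^{-2d/(d+2s)}+\cK(T)^{\kappa})$. Here $\kappa$ is a constant and $\cK(T)=e^{o(T)}$ is an explicit function of the derivative bounds. No stability of the signal or of the filter is assumed. For every class of coefficients that contains a certain Gevrey ball, we prove a worst-case lower bound of order $\epsilon^{-2d/(d+2s)}+\cK(T)^{1/2}$ for all randomized algorithms. Thus the order in $\epsilon$ is optimal, and such a class can be filtered at a cost polynomial in $T$ if and only if its derivative bounds are of Gevrey type.
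\end{abstract}

\section{Introduction}

Let $W$ be a standard Brownian motion in $\R^d$ and let the signal $X$ solve the McKean--Vlasov SDE
\begin{equation}\label{eq:sde}
dX_t=a\big(X_t,\oxi_1(X_t,\mu_t)\big)dt+b\big(X_t,\oxi_2(X_t,\mu_t)\big)dW_t,\qquad
\oxi_j(x,\mu)=\int\xi_j(x,y)\mu(dy).
\end{equation}
Here $\mu_t$ denotes the law of $X_t$, the kernels $\xi_1,\xi_2$ are real-valued, and $X_0$ is deterministic. After a translation we take $X_0=0$. Noisy observations of $X$ arrive at integer times, and the filter at time $t$ is the law of $X_t$ given the observations so far. We ask how much work is needed to compute filter expectations with mean square error (MSE) $\epsilon^2$ at all times up to $T$.

The closest earlier work is that of Awadelkarim and Jasra \cite{AJ}, which extends the multilevel particle filter of \cite{JKLZ} to \eqref{eq:sde}. It assumes smooth bounded coefficients, uniform ellipticity, kernels of convolution type, and a likelihood that is bounded below and has two bounded derivatives. Its main result, \cite[Theorem 3.2]{AJ}, gives a cost of $\mathcal{O}(\epsilon^{-4}\log(\epsilon)^2)$ per observation, with a constant whose dependence on time is not quantified. Related multilevel methods for Bayesian parameter inference cost $\mathcal{O}(\epsilon^{-6})$ \cite{NW}. Costs close to $\epsilon^{-2}$ have been obtained, under various hypotheses, for filtering ordinary diffusions \cite{ZJ} and for McKean--Vlasov equations without data \cite{HT,HKN}. For the latter there are also cubature schemes \cite{CM} and weak error expansions \cite{JL} of high order. In discrete-time models, lattice and quasi-Monte Carlo filters were proposed in \cite{OLF,GC}, and an MSE of order $N^{-1-4/(d(d+4))}$ with $N$ particles is proved in \cite{LWDL}. Bounds over long horizons usually rest on mixing or drift conditions, as in \cite{DMG,DMGe}. The hypotheses of \cite{AJ} contain no such condition, and they allow the flow $t\mapsto\mu_t$ to be exponentially unstable.

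We keep the smoothness, boundedness and ellipticity hypotheses of \cite{AJ}, drop the convolution structure, and let the likelihood and the test function have any number $s\ge0$ of bounded derivatives. Suppose that the derivatives of the coefficients up to order $m$ are bounded by $K_m^m$, where $K_m\ge m$ is non-decreasing, and put
\begin{equation}\label{eq:K}
\cK(T)=\min_{m\in\mathbb{N}}K_me^{T/m}.
\end{equation}
For fixed $d$, and with cost counted in real arithmetic, the results are as follows.
\begin{itemize}
\item A recursive filter attains MSE $\epsilon^2$ up to time $T$ at total cost $\mathcal{O}(T^\kappa\epsilon^{-2d/(d+2s)}+\cK(T)^\kappa)$, for every sequence of observations. Under the hypotheses of \cite{AJ} this replaces $\epsilon^{-4}\log(\epsilon)^2$ by $\epsilon^{-2d/(d+4)}$.
\item If $K_m\ge C_*m^4$, for an absolute constant $C_*$, every randomized algorithm needs order $\epsilon^{-2d/(d+2s)}+\cK(T)^{1/2}$ function evaluations in the worst case over the class.
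\item For these classes the optimal cost is therefore always subexponential in $T$, and it is polynomial in $T$ exactly when $K_m$ is polynomially bounded.
\end{itemize}

The estimator is not that of \cite{AJ}, although it shares the device of computing the law separately from the filter. Several of its ingredients are known. Grid filters go back to \cite{BS}, and precomputing the part that does not depend on the data appears in \cite{LMR}. Weighting particles by a quickly evaluated predictive density is the idea of the marginal particle filter \cite{KFD}. Our random lattice is a variant of the rules of Krieg and Novak \cite{KN} and Ullrich \cite{U}. The rate $N^{-1-2s/d}$ for a single integral, and the argument for its optimality, are due to Bakhvalov \cite{B}. The contribution here is to attain this rate for the filter of \eqref{eq:sde} with all work counted, to do so with a number of particles that is polynomial in $T$ without stability, and to identify $\cK(T)$, up to powers, as the price of the law.

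Section \ref{sec:approach} describes the algorithm, Section \ref{sec:theory} states the results, and Section \ref{sec:example} treats an example. All proofs are in the Appendix.

\section{Approach}\label{sec:approach}

\subsection{State-Space Model}

Write $\xi=(\xi_1,\xi_2)$ and $\oxi=(\oxi_1,\oxi_2)$. For $v:\R^d\to\R^2$ set
\[
a^v(x)=a(x,v_1(x)),\qquad A^v(x)=\tfrac12bb^\top(x,v_2(x)),\qquad \cL[v]=A^v:\nabla^2+a^v\cdot\nabla .
\]
The signal is a Markov process with generator $\cL[u_t]$, where $u_t=\oxi(\cdot,\mu_t)$. Let $p_t(x,z)$ be its transition density from time $t-1$ to time $t$. Given the signal, the observations are independent and $Y_t$ has density $G(X_t,\cdot)$. We fix data $y_1,y_2,\dots$ and write $G_t=G(\cdot,y_t)$. The filter is $\pi_t=\gamma_t/\gamma_t(1)$, where
\begin{equation}\label{eq:filter}
\gamma_0=\delta_0,\qquad\rho_t(z)=\int\gamma_{t-1}(dx)p_t(x,z),\qquad\gamma_t(dz)=G_t(z)\rho_t(z)dz .
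\end{equation}
By convention, normalizing the zero measure gives $\delta_0$.

\subsection{Approximating the Law and the Transition Density}

This part of the method is deterministic and does not use the data. It has two integer parameters, an order $n$ and a resolution $H$. Set
\[
h=H^{-20},\qquad\tau=H^{-200d},\qquad\Gamma=h\mathbb{Z}^d .
\]
The central difference
\[
D_if(x)=\frac1h\sum_{0<|j|\le n}c_jf(x+jhe_i),\qquad c_j=\frac{(-1)^{j+1}(n!)^2}{j\,(n-j)!\,(n+j)!},
\]
equals $\partial_if$ for polynomials of degree at most $2n$. Note that $c_{-j}=-c_j$ and $|jc_j|\le1$. Define
\[
\cL^h[v]f=\sum_{i,j}D_i(A^v_{ij}D_jf)+\sum_j\Big(a^v_j-\sum_iD_iA^v_{ij}\Big)D_jf,
\]
which we regard as a matrix indexed by $\Gamma$. Let $\mathcal{I}$ be polynomial interpolation at the $n$ Chebyshev nodes of $[0,\tau]$. With $\phi_\theta$ the $\mathcal{N}_d(0,\theta I_d)$ density, define the mollifier
\[
\eta=\sum_{j=1}^n(-1)^{j-1}\binom nj\phi_{jH^{-8}} .
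\]
Finally, tile $\R^d$ by the translates of $[0,nh)^d$ by $nh\mathbb{Z}^d$. Each tile contains $n^d$ points of $\Gamma$. For $y\in\Gamma$, let $\ell_y$ be the tensor-product Lagrange basis polynomial of $y$ on its own tile, extended by zero.

Algorithm \ref{alg:law} advances the law by one unit of time, starting from $\nu_0=\delta_0$. Its second step is a Picard--Chebyshev iteration \cite{CN}. Only finitely many matrix entries are ever needed; they are counted in the proof of Theorem \ref{thm:error}.

\begin{algorithm}[H]
\begin{enumerate}
\item Input a finitely supported probability $\nu_{t-1}$ on $\Gamma$. Put $F(Q)=Q\,\cL^h[\oxi(\cdot,\nu_{t-1}Q)]$ and start from the identity matrix $Q=I$.
\item Repeat $1/\tau$ times: set $Y^0\equiv Q$, compute
\[
Y^{j+1}(r)=Q+\int_0^r\mathcal{I}[F(Y^j)](r')dr',\qquad r\in[0,\tau],\quad 0\le j<n,
\]
and replace $Q$ by $Y^n(\tau)$.
\item For $x,z\in\Gamma$ set $q_t(x,z)=\mathbf{1}\{|x-z|\le H\}\sum_yQ(x,y)\eta(y-z)$.
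\item Output the probability $\nu_t(z)\propto\big(\sum_x\nu_{t-1}(x)q_t(x,z)\big)^+$ on $\Gamma$ and the function
\[
\widehat p_t(x,z)=\sum_{y,y'\in\Gamma}\ell_y(x)q_t(y,y')\ell_{y'}(z).
\]
\end{enumerate}
\caption{The law and the transition density on $[t-1,t]$.}\label{alg:law}
\end{algorithm}

\subsection{Particle Filter}

In \eqref{eq:filter} we replace $p_t$ by $\widehat p_t$, and Lebesgue measure by the random non-negative measure of Algorithm \ref{alg:lattice}, which has $\mathcal{O}(N)$ atoms. This gives Algorithm \ref{alg:pf}.

\begin{algorithm}[H]
\begin{enumerate}
\item Input $N\in\mathbb{N}$ and put $M=N^{1/d}$. Draw $U$ uniformly on $[0,1]^d$. Independently draw a $d\times d$ matrix $V$ such that the entries of $V-I_d$ are independent and uniform on $[-\frac1{2d},\frac1{2d}]$.
\item List the points $y\in M^{-1}V^{-\top}(\mathbb{Z}^d+U)$ with $|y|_\infty\le\arctan\sqrt M$, and map each of them to $x=(\tan y_1,\dots,\tan y_d)$.
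\item Output $\Lambda=(N\det V)^{-1}\sum_xJ(x)\delta_x$, where $J(x)=\prod_i(1+x_i^2)$.
\end{enumerate}
\caption{A random lattice on $\R^d$.}\label{alg:lattice}
\end{algorithm}

\begin{algorithm}[H]
\begin{enumerate}
\item Input $n,H,N$ and set $\widehat\gamma_0=\delta_0$. For $t=1,2,\dots$ perform steps 2--4.
\item Run Algorithm \ref{alg:law}. Draw $\Lambda_t$ by Algorithm \ref{alg:lattice}, independently of the past.
\item Compute the numbers $\widehat\gamma_{t-1}(\ell_y)$, then $S_t(y')=\sum_y\widehat\gamma_{t-1}(\ell_y)q_t(y,y')$. These define
\[
\widehat\rho_t(z)=\Big(\sum_{y'}S_t(y')\ell_{y'}(z)\Big)^+=\Big(\int\widehat\gamma_{t-1}(dx)\widehat p_t(x,z)\Big)^+ .
\]
\item Set $\widehat\gamma_t(dz)=G_t(z)\widehat\rho_t(z)\Lambda_t(dz)$ and return its normalization $\widehat\pi_t$.
\end{enumerate}
\caption{The particle filter.}\label{alg:pf}
\end{algorithm}

There is no resampling. Each particle communicates with only $n^d$ grid points, so the work is linear in $N$. The algorithm does not use the value of $s$. We also write $\widetilde\pi_t$ for the normalization of $G_t(z)\widehat\rho_t(z)dz$.

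\section{Theoretical Analysis}\label{sec:theory}

\subsection{Notation}

Let $|x|$ be the Euclidean norm and $\jp x=(1+|x|^2)^{1/2}$. Set $|f|_m=\max_{|\alpha|\le m}\sup|\partial^\alpha f|$, with a maximum over components if $f$ is not scalar. The space $\mathcal{C}_b^m$ consists of the $m$ times continuously differentiable functions with $|f|_m<\infty$. For $m=0$ it means the bounded measurable functions.

One unit of cost is charged for a real arithmetic operation, a comparison, an integer part, an elementary function, a uniform random number, or an evaluation of $a,b,\xi,G$ or the test function $\varphi$.

\subsection{Assumptions}

Fix $s\in\mathbb{N}_0$, $g\in(0,1/2]$ and a non-decreasing sequence $K=(K_m)_{m\ge1}$ with $K_m\ge m$.
\begin{itemize}
\item[\textbf{(A1)}] The functions $a,b,\xi$ are smooth, $\max(|a|_m,|b|_m,|\xi|_m)\le K_m^m$ for all $m\ge1$, and $bb^\top\ge K_1^{-1}I_d$.
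\item[\textbf{(A2)}] For every $y$ we have $G(\cdot,y)\in\mathcal{C}_b^s$, $|G(\cdot,y)|_s\le1/g$ and $G(\cdot,y)\ge g$.
\end{itemize}
Every uniformly elliptic model with coefficients in $\mathcal{C}_b^\infty$ satisfies (A1) for some $K$. Hence the hypotheses of \cite[Theorem 3.2]{AJ}, with the bounds on $G$ read uniformly in $y$, imply (A1-2) with $s=2$.

\subsection{Main Theorems}

The constants in the following theorems depend only on $d,s,g,K$. In particular they do not depend on time or on the data.

\begin{theorem}\label{thm:error}
Assume (A1-2). There exist $C_0,C,\lambda<\infty$ such that for all $n\ge60d$, $H\ge(C_0K_{5n})^{111}$, $N,t\in\mathbb{N}$ and $\varphi\in\mathcal{C}^s_b$ with $|\varphi|_s\le1$,
\[
\E\big[(\widehat\pi_t(\varphi)-\pi_t(\varphi))^2\big]+\E\big[\|\widetilde\pi_t-\pi_t\|_{\mathrm{TV}}^2\big]
\le C\Big(\frac{t^{7d+5s+2}}{N^{1+2s/d}}+\frac{e^{2\lambda t}}{H^{2n}}\Big).
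\]
Step $t$ of Algorithm \ref{alg:pf} costs at most $C(n^{d+1}N+(tH)^{c_d})$, where $c_d$ depends only on $d$.
\end{theorem}

Call an algorithm \emph{$(\epsilon,T)$-accurate} if it estimates each of $\pi_1(\varphi),\dots,\pi_T(\varphi)$ with MSE at most $\epsilon^2$, for every model satisfying (A1-2), all data and every $\varphi\in\mathcal{C}_b^s$ with $|\varphi|_s\le1$. The algorithm may be randomized and adaptive. It knows $d,s,g,K$ and accesses the model through point evaluations.

\begin{theorem}\label{thm:cost}
There exist $C,\kappa<\infty$ such that, for every $\epsilon\in(0,1)$ and $T\in\mathbb{N}$, one can choose $n,H,N$ so that Algorithm \ref{alg:pf} is $(\epsilon,T)$-accurate with total cost at most
\[
C\big(T^\kappa\epsilon^{-2d/(d+2s)}+\cK(T)^\kappa\big).
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C_*$ with the following property. If $K_m\ge C_*m^4$ for all $m$, there exist $c,\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$ and $T\in\mathbb{N}$, the worst-case expected number of evaluations made by any $(\epsilon,T)$-accurate algorithm is at least
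\[
c\big(\epsilon^{-2d/(d+2s)}+\cK(T)^{1/2}\big).
\]
This remains true if the class is restricted to $b=I_d$ and kernels of convolution type.
\end{theorem}

\subsection{Comments on Computational Cost}

For fixed $T$, Theorems \ref{thm:cost} and \ref{thm:lower} match up to a constant factor. With $s=2$, the problem treated in \cite{AJ} thus has worst-case cost of exact order $\epsilon^{-2d/(d+4)}$, which is $o(\epsilon^{-2})$ in every dimension, whether or not $b$ is constant. With $s=0$ the cost is $\mathcal{O}(\epsilon^{-2})$ for merely measurable $G$ and $\varphi$.

The dependence on $T$ can be read from \eqref{eq:K}. In the statements of necessity we assume $K_m\ge C_*m^4$.
\begin{enumerate}
\item Since $\cK(T)\le K_me^{T/m}$ for every $m$, the cost is always $e^{o(T)}$ for fixed $\epsilon$.
\item No single subexponential bound covers all smooth classes. Given $\omega(T)=o(T)$, take $K_m=\max\{C_*m^4,\sup_{T\in\mathbb{N}}e^{2\omega(T)-T/m}\}$. Then $\cK(T)^{1/2}\ge e^{\omega(T)}$.
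\item The optimal cost is polynomial in $T$ and $1/\epsilon$ if and only if $K_m=\mathcal{O}(m^r)$ for some $r$, which is the Gevrey condition. For sufficiency take $m=T$ in \eqref{eq:K}. Conversely, suppose $\cK(T)\le T^r$ for large $T$. The minimizer $m_T$ then satisfies $K_{m_T}\le T^r$ and $m_T\ge T/(r\log T)$. Taking $T=m^2$ and using monotonicity gives $K_m\le m^{2r}$ for large $m$.
\end{enumerate}

These are statements about asymptotic complexity in exact arithmetic. The powers of $T$ and $\cK(T)$ in the upper and lower bounds do not match. The constants grow with $d$, and the powers of $H$ were chosen to keep the proofs short. We make no claim that the method is faster than that of \cite{AJ} at practical tolerances.

\section{An Example}\label{sec:example}

Consider the Kuramoto signal $dX_t=(\theta+\int\sin(X_t-y)\mu_t(dy))dt+\sigma dW_t$ on $\R$, with constants $\theta$ and $\sigma>0$. The interaction term lies in $[-1,1]$, so we may multiply it by a Gevrey cut-off of order two without changing the process. Then (A1) holds with $K_m=Cm^2$, and $\cK(T)=\mathcal{O}(T^2)$. For any likelihood satisfying (A2) with $s=2$, the total cost is a polynomial in $T$ times $\epsilon^{-2/5}$. Gaussian observation noise violates the lower bound on $G$ that is assumed both here and in \cite{AJ}. No numerical experiments are reported.

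\appendix
\section{Proofs}

\subsection{Structure}

Section \ref{app:notation} collects notation and standard facts. Section \ref{app:reg} proves two regularity estimates. The first has explicit dependence on the order of differentiation and is used in Section \ref{app:law} to analyse Algorithm \ref{alg:law}. The second bounds logarithmic derivatives and takes the place of filter stability in Section \ref{app:upper}. Section \ref{app:lower} proves the lower bounds.

\subsection{Notation}\label{app:notation}

Until Section \ref{app:lower}, the constants $c,C$ may change from line to line. They depend only on $d,s,g$ and finitely many $K_m$, and never on $n,H,N,t$. We assume $n\ge60d$ and $H\ge(C_0K_{5n})^{111}$, where $C_0$ is chosen last and large. In particular $H\ge(C_0n)^{111}$ and $|\xi|_{5n}\le H^n$.

A \emph{field} is a piecewise continuous map $t\mapsto v_t\in\mathcal{C}_b^\infty(\R^d,\R^2)$. It is \emph{admissible} if $|v_t|_m\le2K_m^m$ for $1\le m\le3n$. The true field $u$ is admissible for every $n$. By It\^o's formula it is also continuously differentiable in time, with $|\partial_tu_t|_0\le C$. Let $P^v_{r,t}$ and $p^v_{r,t}$ be the transition operators and densities generated by $\cL[v_t]$, and put $p^v_t=p^v_{t-1,t}$.

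For admissible $v$ and $0<\theta\le1$, the density $p=p^v_{r,r+\theta}(x,z)$ satisfies
\begin{equation}\label{eq:gauss}
p\ge c\,\theta^{-d/2}e^{-C|x-z|^2/\theta},\qquad
p+\sqrt\theta\,(|\nabla_xp|+|\nabla_zp|)\le C\theta^{-d/2}e^{-c|x-z|^2/\theta}.
\end{equation}
This is the main theorem of \cite{MPZ} in the case of a bounded drift. It needs no regularity in time, and its constants depend only on $d$, the ellipticity and the $\mathcal{C}_b^2$ norms of the coefficients in space. The lower bound needs only their $\mathcal{C}_b^1$ norms. Moreover $p$ is in $\mathcal{C}_b^\infty$ in each space variable, and the Kolmogorov equations preserve $\mathcal{C}_b^\infty$ \cite[Chapter 9]{F}. Differentiating the stochastic flow \cite{Ku} gives
\begin{equation}\label{eq:flow}
|P^v_{r,r+\theta}f|_j\le C|f|_j,\qquad j=1,2,\quad\theta\le1 .
\end{equation}
The forward equation and the time-reversed backward equation both have the form
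\begin{equation}\label{eq:pde}
\partial_tw=A:\nabla^2w+A_1\cdot\nabla w+A_0w,
\end{equation}
where $A_1,A_0$ are linear in the derivatives of $a^v,A^v$ of order at most two. A reference to \eqref{eq:pde} means either equation, with any origin of time.

Finally, if $\pi,\pi'$ are the normalizations of non-negative measures $\gamma\ne0$ and $\gamma'$, then
\begin{equation}\label{eq:ratio}
\gamma(1)\,|\pi'(f)-\pi(f)|\le|\gamma'(f)-\gamma(f)|+|f|_0\,|\gamma'(1)-\gamma(1)| .
\end{equation}

\subsection{Bounds on the Transition Density}\label{app:reg}

\begin{lem}\label{lem:reg}
Assume (A1). Let $v$ be admissible and let $E=(C_1K_{5n})^{11}$, with $C_1$ a sufficiently large constant.

(i) Let $\ell\ge2$ and let $\varpi$ be a bounded positive function such that $\log\varpi$ is $\ell$-Lipschitz. The solution of \eqref{eq:pde} with $w(0)\in\mathcal{C}_b^\infty$ satisfies
\[
|\varpi\,\partial^\alpha w(t)|_0\le C(E^3/\sqrt t)^{|\alpha|}|\varpi w(0)|_0,\qquad|\alpha|\le2n,\quad0<t\le4/\ell^2 .
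\]

(ii) We have $|a^{v_t}|_{2n},|A^{v_t}|_{2n}\le H^n$, and $|P^v_{r,t}f|_{2n}\le H^n|f|_{2n}$ for all $r\le t$ and $f\in\mathcal{C}_b^\infty$. Also
\[
|\partial_x^\alpha p^v_t(x,z)|+|\partial_z^\alpha p^v_t(x,z)|\le H^ne^{-2|x-z|},\qquad|\alpha|\le2n .
\]
\end{lem}

\begin{proof}
Put $\bar K=C_1K_{5n}$. By Fa\`a di Bruno's formula, a derivative of $a^v$ or $A^v$ of order $1\le k\le3n$ is a sum over at most $k^k$ set partitions, each contributing at most $(CK_{5n}^2)^k$. Since $k\le K_{5n}$, the derivative is bounded by $\bar K^{3k}$. This gives the first claim of (ii). It also shows that the derivatives of order $1\le j\le2n$ of the coefficients of \eqref{eq:pde} are bounded by $\bar K^{10j}$.

Let $\mathsf W_k(t)=\max_{|\alpha|\le k}|\varpi\partial^\alpha w(t)|_0$. For $|\alpha|\le k-1$, the function $\partial^\alpha w$ solves \eqref{eq:pde} with a source term. By Leibniz's rule the weighted norm of the source is at most $C\sum_{j=1}^{k-1}E^j\mathsf W_{k+1-j}$. By \eqref{eq:gauss}, the solution operator over a time $\theta\le4/\ell^2$ has weighted norm at most $C$, and its gradient has weighted norm at most $C\theta^{-1/2}$. Duhamel's formula gives, for $1\le k\le2n$,
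\begin{equation}\label{eq:duh}
\mathsf W_k(t)\le C\theta^{-1/2}\mathsf W_{k-1}(t-\theta)+C\theta^{1/2}\sup_{[t-\theta,t]}\sum_{j=1}^{k-1}E^j\mathsf W_{k+1-j}.
\end{equation}
Let $\mathsf Y<\infty$ be the supremum of $(E^{-3}\sqrt t)^k\mathsf W_k(t)$ over $0\le k\le2n$ and $t\le4/\ell^2$. Take $\theta=tE^{-4}$ and note that $(1-E^{-4})^{-n}\le2$. For $k\ge1$, \eqref{eq:duh} yields
\[
(E^{-3}\sqrt t)^k\mathsf W_k(t)\le C\Big(E^{-1}+E^{-2}\sum_{j\ge1}E^{j-3(j-1)}\Big)\mathsf Y\le\mathsf Y/2
\]
if $C_1$ is large. Hence $\mathsf Y=\sup_t\mathsf W_0(t)\le C|\varpi w(0)|_0$, which is (i).

Now consider the backward equation with $w(0)=f$ and $\varpi=1$. For $t\le E^{-4}$ use \eqref{eq:duh} with $\theta=t$. By \eqref{eq:flow}, its first term may be replaced by $C|f|_k$. The same absorption, applied to the supremum of $E^{-3k}\mathsf W_k(t)$, gives $|w(t)|_{2n}\le CE^{6n}|f|_{2n}$. For $t>E^{-4}$ apply (i) on $[t-E^{-4},t]$ and use $|w|_0\le|f|_0$, to get $|w(t)|_{2n}\le CE^{10n}|f|_0$. Both bounds are at most $H^n|f|_{2n}$.

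For the last claim, apply (i) over a time $1/2$ to the backward equation with $w(0)=p^v_{t-1/2,t}(\cdot,z)$ and $\varpi=\min(e^{2|\cdot-z|},L)$, and let $L\to\infty$. The derivatives in $z$ are handled in the same way with the forward equation and $w(0)=p^v_{t-1,t-1/2}(x,\cdot)$.
\end{proof}

For the true field we may use part (i) with one fixed value of $n\ge s$, so that $E$ is a constant. Together with \eqref{eq:flow} this gives
\begin{equation}\label{eq:fixed}
|P^u_{r,t}f|_2\le C|f|_2\ \ (r\le t),\qquad
|\partial^\alpha_xp_t|+|\partial^\alpha_zp_t|\le Ce^{-2|x-z|}\ \ (|\alpha|\le s\vee1).
\end{equation}
The next lemma adapts the gradient estimate of Hamilton \cite{Ha}. See \cite{Sh} for related bounds.

\begin{lem}\label{lem:log}
Assume (A1). For $R\ge1$ and $|\alpha|\le s\vee1$,
\[
|\partial^\alpha_xp_t(x,z)|+|\partial^\alpha_zp_t(x,z)|\le CR^{|\alpha|/2}\big(p_t(x,z)+e^{-R}\big).
\]
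\end{lem}

\begin{proof}
Let $w$ solve \eqref{eq:pde} for the field $u$ on $[0,1/2]$, with $w(0)=f+e^{-R}$. Here $f=p^u_{t-1/2,t}(\cdot,z)$ for the backward equation and $f=p^u_{t-1,t-1/2}(x,\cdot)$ for the forward equation. Denote the time variable by $r$. By \eqref{eq:gauss}, $ce^{-R}\le w\le C$. Put
\[
\omega=\log w,\qquad\Psi=\nabla\omega^\top A\nabla\omega,\qquad\mathcal{D}=\partial_r-A:\nabla^2-(A_1+2A\nabla\omega)\cdot\nabla .
\]
Then $\partial_r\omega=A:\nabla^2\omega+A_1\cdot\nabla\omega+\Psi+A_0$, so $\mathcal{D}\omega=A_0-\Psi$. In $\mathcal{D}\Psi$ the third derivatives of $\omega$ cancel, and so do the two terms $2A\nabla\omega\cdot\nabla\Psi$. What remains is
\[
\mathcal{D}\Psi\le-2\operatorname{tr}\big((A\nabla^2\omega)^2\big)+C|\nabla\omega|\big(|\nabla^2\omega|+|\nabla\omega|+1\big)\le C_2(\Psi+1),
\]
by ellipticity and Young's inequality. Hence $\mathcal{D}(r\Psi+(C_2+1)\omega)\le C$. All functions and coefficients here are bounded, so the maximum principle gives $r\Psi+(C_2+1)\omega\le C$. Thus $\log w(r)$ is $\ell$-Lipschitz for $r\in[1/4,1/2]$, with $\ell=C\sqrt R\ge4$.

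Let $r_0=1/2-4/\ell^2$. Apply Lemma \ref{lem:reg}(i) on $[r_0,1/2]$, with $n$ fixed and $\varpi=1/w(r_0)$. This gives $|\partial^\alpha w(1/2)|\le CR^{|\alpha|/2}w(r_0)$ pointwise. The Lipschitz bound and the lower bound in \eqref{eq:gauss}, integrated over a ball of radius $1/\ell$, give $w(r_0)\le Cw(1/2)$. Finally $w(1/2)=p_t+e^{-R}w_1$, where $w_1$ is the solution at time $1/2$ started from the constant $1$. By Lemma \ref{lem:reg}(i), $|w_1|_{s\vee1}\le C$, and the claim follows.
\end{proof}

\subsection{Bounds on the Approximation of the Law}\label{app:law}

\begin{lem}\label{lem:solver}
Assume (A1), and run Algorithm \ref{alg:law} with any input $\nu$. There are matrices $(Q_r)_{r\in[0,1]}$, with $Q_1$ the result of step 2, such that $v_r=\oxi(\cdot,\nu Q_r)$ is admissible on $[0,1)$ and
\begin{equation}\label{eq:weak}
|Q_rf(x)-P^v_{0,r}f(x)|\le H^{-16n}|f|_{2n},\qquad r\in[0,1],\ x\in\Gamma,\ f\in\mathcal{C}_b^\infty .
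\end{equation}
\end{lem}

\begin{proof}
\emph{Step 1: consistency.} We have $|D_if|_0\le2nh^{-1}|f|_0$, and Taylor's formula gives $|(D_i-\partial_i)f|_0\le2nh^{-1}(eh)^n|f|_n$. Write $\cL[v]$ in divergence form and use
\[
D_i(A_{ij}D_jf)-\partial_i(A_{ij}\partial_jf)=D_i\big(A_{ij}(D_j-\partial_j)f\big)+(D_i-\partial_i)(A_{ij}\partial_jf),
\]
with a similar splitting of the first-order term. For admissible $v$, Lemma \ref{lem:reg}(ii) then gives $|D_iA^v_{ij}|_0\le C$ and
\begin{equation}\label{eq:cons}
|(\cL^h[v]-\cL[v])f|_0\le Cn^2h^{-2}(2ehH)^n|f|_{2n}\le H^{40-18n}|f|_{2n}.
\end{equation}

\emph{Step 2: stability.} Give matrices the norm
\[
\|Q\|=\sup_{x\in\Gamma}\ \max_{\theta\in\{\pm1/n\}^d}\big\|e^{\theta\cdot(\cdot-x)}Q(x,\cdot)\big\|_{\ell^2(\Gamma)} .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:l1}
\sup_x\sum_z|Q(x,z)|\le C(n/h)^{d/2}\|Q\|\le H^{11d}\|Q\| .
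\end{equation}
Conjugation by $e^{\theta\cdot z}$ turns $D_i$ into $D_i+R_i$, where $R_i$ has norm at most $h^{-1}\sum_j|c_j||e^{-\theta_ijh}-1|\le4$ on $\ell^2$. Suppose that $\dot Q_r=Q_r\cL^h[v_r]$ with $v$ admissible, and let $\zeta$ be a weighted row of $Q_r$. Since $D_i$ is antisymmetric, $A^v$ is elliptic and $|D_iA^v_{ij}|_0\le C$,
\[
\tfrac{d}{dr}\|\zeta\|_{\ell^2}^2\le-c\|D\zeta\|_{\ell^2}^2+C\|\zeta\|_{\ell^2}\big(\|D\zeta\|_{\ell^2}+\|\zeta\|_{\ell^2}\big)\le C\|\zeta\|_{\ell^2}^2 .
\]
So $\|Q_r\|$ grows at an exponential rate of at most $C$.

\emph{Step 3: one time step.} Put $B=H^{50d}$, so that $\tau=B^{-4}$. By \eqref{eq:l1}, the linear map $Q\mapsto\oxi(\cdot,\nu Q)\in\ell^\infty(\Gamma)$ has norm at most $H^{12d}$. For $0\le k\le n$, the $k$th derivative of $v\mapsto\cL^h[v]$, as a map from $\ell^\infty$ to operators on the weighted spaces, has norm at most $C(n/h)^2H^k\le H^{42+k}$. Hence $\|F^{(k)}(Q)\|\le B^{k+1}$ whenever $\|Q\|\le H$ and $k\le n$.

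Let $\|Q\|\le H-1$ and let $\dot Y=F(Y)$ with $Y(0)=Q$. Then $\|Y-Q\|\le\tau B$ on $[0,\tau]$. The derivative $Y^{(n+1)}$ is a sum of $n!$ terms. Each is composed of $n+1$ factors $F^{(k)}$ whose orders sum to $n$, so $\|Y^{(n+1)}\|\le n!B^{2n+1}$. Therefore $\|\mathcal{I}\dot Y-\dot Y\|\le\tau^nB^{2n+1}=B^{1-2n}$. The Lebesgue constant of $\mathcal{I}$ is at most $n$. So the errors $e_j=\sup_{[0,\tau]}\|Y^j-Y\|$ satisfy
\[
e_0\le\tau B,\qquad e_{j+1}\le\tau nB^2e_j+\tau B^{1-2n}\le e_j/B+\tau B^{1-2n},
\]
and by induction all iterates stay in the ball of radius $H$. It follows that $e_n\le2\tau B^{1-n}$.

\emph{Step 4: induction.} At multiples of $\tau$ let $Q_r$ be the computed matrix. In between let it follow $\dot Q=F(Q)$. Suppose that $v$ is admissible on $[0,t)$, for some multiple $t$ of $\tau$, and that the jumps of $Q$ in $(0,t]$ have norm at most $2\tau B^{1-n}$. This is vacuous for $t=0$.

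By Step 2, $\|Q_r\|\le C\le H-1$ on $[0,t]$. Fix $r\le t$. Between jumps, the map $r'\mapsto Q_{r'}P^v_{r',r}f$ has derivative $Q_{r'}(\cL^h[v_{r'}]-\cL[v_{r'}])P^v_{r',r}f$. By \eqref{eq:cons}, \eqref{eq:l1} and Lemma \ref{lem:reg}(ii), the left side of \eqref{eq:weak} is at most
\[
CH^{11d}\big(H^{40-18n}+B^{1-n}\big)H^n|f|_{2n}\le H^{-16n}|f|_{2n}.
\]
So \eqref{eq:weak} holds on $[0,t]$. Taking $f=\partial_x^\alpha\xi(x,\cdot)$ gives $|v_t|_m\le K_m^m+H^{-15n}\le\frac32K_m^m$ for $1\le m\le3n$. Step 3 applies to $Q_t$ and bounds the next jump. It also gives $|v_r-v_t|_m\le K_m^mH^{11d}\tau B\le\frac12K_m^m$ for $r\in[t,t+\tau)$. Hence the hypothesis holds with $t+\tau$ in place of $t$.
\end{proof}

\begin{lem}\label{lem:kernel}
Assume (A1). For all $t\in\mathbb{N}$ and $x,z\in\R^d$,
\[
|\widehat p_t(x,z)-p_t(x,z)|\le e^{Ct}H^{-n}\jp{x-z}^{-d-1}.
\]
\end{lem}

\begin{proof}
Concatenate the fields of Lemma \ref{lem:solver} for the inputs $\nu_0,\nu_1,\dots$ into an admissible field $v$ on $[0,\infty)$.

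If $\mathsf P$ denotes convolution with $\phi_{H^{-8}}$, then $f-\eta*f=(I-\mathsf P)^nf$. Also $|\phi_1|_k\le k^{k/2}$ by Fourier inversion. Hence
\begin{equation}\label{eq:moll}
|\eta*f-f|_0\le H^{-7n}|f|_{2n},\qquad|\eta|_{2n}\le H^{10n},\qquad|\eta|_2\le H^n .
\end{equation}
Apply \eqref{eq:weak} to $\eta(\cdot-z)$, and \eqref{eq:moll} to $p_t^v(x,\cdot)$. This gives $|q_t-p^v_t|(x,z)\le2H^{-6n}$ for $x,z\in\Gamma$ with $|x-z|\le H$. For $|x-z|>H$, \eqref{eq:gauss} shows that both $p^v_t$ and $p_t$ are at most $H^{-6n}\jp{x-z}^{-d-1}$. Thus $|q_t-p^v_t|\le H^{-5n}\jp{x-z}^{-d-1}$ on $\Gamma^2$.

For $f\in\mathcal{C}_b^\infty$, Poisson's summation formula and Lemma \ref{lem:reg}(ii) give
\[
\Big|h^d\sum_{z\in\Gamma}p^v_t(x,z)f(z)-P^v_{t-1,t}f(x)\Big|\le Ch^n\max_i\big\|\partial_i^n\big(p_t^v(x,\cdot)f\big)\big\|_{L^1}\le C(2hH)^n|f|_{2n}.
\]
Taking a positive part does not increase the distance to a non-negative number. So \eqref{eq:ratio} yields
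\begin{equation}\label{eq:restart}
|\nu_t(f)-\nu_{t-1}P^v_{t-1,t}f|\le CH^{-5n}|f|_{2n}.
\end{equation}

Let $r\in[j,j+1)$ and $f=\xi(x,\cdot)$. Then
\[
v_r(x)-P^v_{0,r}f(0)=\big(v_r(x)-\nu_jP^v_{j,r}f\big)+\sum_{i=1}^j(\nu_i-\nu_{i-1}P^v_{i-1,i})P^v_{i,r}f .
\]
By \eqref{eq:weak}, \eqref{eq:restart} and Lemma \ref{lem:reg}(ii), this is at most $C(1+r)H^{-3n}$ in absolute value. Duhamel's formula and \eqref{eq:fixed} give, for any $f\in\mathcal{C}_b^\infty$,
\begin{equation}\label{eq:pert}
|P^v_{r_0,r}f-P^u_{r_0,r}f|_0\le C|f|_2\int_{r_0}^r|v_{r'}-u_{r'}|_0\,dr' .
\end{equation}
Since $u_r(x)=P^u_{0,r}[\xi(x,\cdot)](0)$, Gronwall's lemma gives $|v_r-u_r|_0\le Ce^{Cr}H^{-3n}$. The exponential rate does not depend on $n$, because \eqref{eq:pert} involves only two derivatives.

Now apply \eqref{eq:weak} and \eqref{eq:pert} to $\eta(\cdot-z)$, and \eqref{eq:moll} to $p_t(x,\cdot)$. We get $|q_t-p_t|\le e^{Ct}H^{-2n}$ on $\Gamma^2$. Interpolation on a product of two tiles has Lebesgue constant at most $C^n$. Interpolating one coordinate at a time, its error on $p_t$ is at most $C^nh^nH^n$. Hence $|\widehat p_t-p_t|\le C^ne^{Ct}H^{-2n}$ everywhere. Since $\widehat p_t(x,z)=0$ for $|x-z|>2H$, and $C^n\jp{2H}^{d+1}\le H^n$, the lemma follows.
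\end{proof}

\subsection{Proofs of Theorems \ref{thm:error} and \ref{thm:cost}}\label{app:upper}

Write $\|\cdot\|_2$ for the $L^2(\mathbb{P})$ norm and
\[
|f|_*=\max_{|\alpha|\le s}\sup_x\jp x^{3d+2s}|\partial^\alpha f(x)| .
\]
The variance computation in the next lemma follows \cite{U}.

\begin{lem}\label{lem:quad}
The measure $\Lambda$ of Algorithm \ref{alg:lattice} has at most $CN$ atoms and gives mass at most $C$ to every unit cube. For $f\in\mathcal{C}_b^s$,
\[
\Big\|\Lambda(f)-\int f\Big\|_2\le CN^{-1/2-s/d}|f|_* .
\]
\end{lem}

\begin{proof}
The operator norm of $V-I_d$ is at most $1/2$. So $\det V\ge2^{-d}$ and the lattice points are at least $2/(3M)$ apart. At most $CN$ of them lie in $(-\pi/2,\pi/2)^d$. Consider a unit cube that contains an atom $x$. Its preimage under the tangent map lies in a box with sides $C/(1+x_i^2)$, and $1+x_i^2\le2M$. The cube therefore contains at most $CN/J(x)$ atoms, each of mass at most $CJ(x)/N$.

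Let $\Phi(y)=(fJ)(\tan y)$ on $(-\pi/2,\pi/2)^d$, extended by zero. Since $\partial_{y_i}=(1+x_i^2)\partial_{x_i}$, the derivatives of $\Phi$ up to order $s$ are bounded by $C\jp x^{-d}|f|_*$. They vanish at the boundary, so the Sobolev norm of $\Phi$ in $W^{s,2}(\R^d)$ is at most $C|f|_*$. Let $S=(N\det V)^{-1}\sum_y\Phi(y)$, summed over the whole lattice. At the points discarded by the algorithm, $|\Phi|\le M^{-(d+2s)/2}|f|_*$. Hence $|S-\Lambda(f)|\le CN^{-1/2-s/d}|f|_*$.

Given $V$, the sum $S$ is a bounded periodic function of $U$. Its Fourier coefficients are $\mathcal{F}\Phi(MVk)$, $k\in\mathbb{Z}^d$, where $\mathcal{F}$ is the Fourier transform. By Parseval's identity,
\[
\E\Big[\Big(S-\int f\Big)^2\Big]=\sum_{k\ne0}\E|\mathcal{F}\Phi(MVk)|^2 .
\]
The coordinates of $Vk$ are independent, each with density at most $d/|k|_\infty$. So $MVk$ has a density bounded by $CN^{-1}|k|^{-d}$ and supported in $\{\omega:M|k|/2\le|\omega|\le3M|k|/2\}$. The sum of these densities over $k\ne0$ is at most $C/N$, and it vanishes for $|\omega|<M/2$. The last display is therefore at most
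\[
CN^{-1}\int_{|\omega|\ge M/2}|\mathcal{F}\Phi|^2\le CN^{-1}M^{-2s}|f|_*^2 .\qedhere
\]
\end{proof}

Let $\check\rho_t,\check\gamma_t$ be defined as $\widehat\rho_t,\widehat\gamma_t$, with the same $\Lambda_t$ but with the exact density $p_t$ in place of $\widehat p_t$. Put
\[
\delta=t^{(7d+5s)/2}N^{-1/2-s/d}.
\]

\begin{lem}\label{lem:ideal}
Assume (A1-2). If $t\delta\le1$ and $|\varphi|_s\le1$, then
\[
\Big\|\int|\check\rho_t-\rho_t|\Big\|_2+\|\check\gamma_t(\varphi)-\gamma_t(\varphi)\|_2\le Ct\delta\,\gamma_t(1).
\]
\end{lem}

\begin{proof}
Fix $z$. Define $\beta_{t-1}=p_t(\cdot,z)$ and $\beta_{j-1}(x)=\int p_j(x,y)G_j(y)\beta_j(y)dy$. Put $Z_j=\check\gamma_j(\beta_j)$ and $f_j=\check\rho_j\beta_j\ge0$. Then $Z_0=\rho_t(z)$, $Z_{t-1}=\check\rho_t(z)$, and
\begin{equation}\label{eq:Z}
Z_j=\Lambda_j(G_jf_j),\qquad Z_{j-1}=\int G_jf_j\ge g\int f_j,\qquad1\le j<t .
\end{equation}
Set $\varsigma=g^te^{-|z|/4}$. We claim that, for every realization,
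\begin{equation}\label{eq:key}
|f_j|_*\le Ct^{(7d+5s)/2}\Big(\int f_j+\varsigma\Big).
\end{equation}

By \eqref{eq:fixed} and the bound on the mass of unit cubes, induction gives $\check\gamma_j(e^{|\cdot|})\le C^j$. Likewise $\beta_j=\int p_{j+1}(\cdot,y)m_j(dy)$ for a non-negative measure $m_j$ with $m_j(e^{|\cdot-z|})\le C^t$. For $|\alpha|\le s\vee1$ it follows that
\begin{equation}\label{eq:decay}
|\partial^\alpha\check\rho_j(x)|\le C^te^{-|x|},\qquad|\partial^\alpha\beta_j(x)|\le C^te^{-|x-z|},\qquad|\partial^\alpha f_j(x)|\le C^te^{-(|x|+|z|)/2}.
\end{equation}
If $|z|\ge C_3t$ with $C_3$ large, this already gives $|f_j|_*\le\varsigma$.

Otherwise $\varsigma\ge e^{-Ct}$. Integrate Lemma \ref{lem:log} against $\check\gamma_{j-1}$ and against $m_j$, with $R=C_4t$ and $C_4$ large. Leibniz's rule gives
\[
|\partial^\alpha f_j|\le CR^{|\alpha|/2}(\check\rho_j+C^te^{-R})(\beta_j+C^te^{-R})\le Ct^{|\alpha|/2}(f_j+\varsigma).
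\]
In particular $\log(f_j+\varsigma)$ is $C\sqrt t$-Lipschitz. Averaging over a ball of radius $t^{-1/2}$ gives $f_j+\varsigma\le C(t^{d/2}\int f_j+\varsigma)$. On $\{|x|\le R\}$ the weight in $|\cdot|_*$ is at most $Ct^{3d+2s}$. On $\{|x|>R\}$ the weighted derivatives are at most $C^te^{-R/4}\le\varsigma$, by \eqref{eq:decay}. This proves \eqref{eq:key}.

The function $f_j$ is independent of $\Lambda_j$, and $|G_jf_j|_*\le C|f_j|_*$. Lemma \ref{lem:quad}, \eqref{eq:Z} and \eqref{eq:key} give
\[
\|Z_j-Z_{j-1}\|_2\le C\delta\big(\|Z_{j-1}\|_2+\varsigma\big).
\]
Hence $\|Z_j\|_2+\varsigma\le(1+C\delta)^t(Z_0+\varsigma)\le C(Z_0+\varsigma)$, and summing over $j$ yields
\[
\|\check\rho_t(z)-\rho_t(z)\|_2\le Ct\delta\big(\rho_t(z)+g^te^{-|z|/4}\big).
\]
Integrate in $z$ by Minkowski's inequality. Since $\gamma_t(1)\ge g\int\rho_t$ and $\gamma_t(1)\ge g^t$, this bounds the first term in the lemma.

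The proof of \eqref{eq:key} also applies to the function $\check\rho_t$ alone, with $\varsigma=g^t$. So Lemma \ref{lem:quad} gives
\[
\Big\|\check\gamma_t(\varphi)-\int\varphi G_t\check\rho_t\Big\|_2\le C\delta\Big(\Big\|\int\check\rho_t\Big\|_2+g^t\Big)\le C\delta\,\gamma_t(1).
\]
Together with the bound on the first term, this bounds the second.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:error}}]
Let $\vartheta=e^{Ct}H^{-n}$ be the factor in Lemma \ref{lem:kernel}. The errors to be estimated are bounded, so we may assume $t\delta\le1$ and $\vartheta\le1$. For $j\le t$ we then have $|\widehat p_j(x,z)|\le C\jp{x-z}^{-d-1}$, and
\[
|\widehat\rho_j-\check\rho_j|(z)\le\int\big(C|\widehat\gamma_{j-1}-\check\gamma_{j-1}|+\vartheta\check\gamma_{j-1}\big)(dx)\,\jp{x-z}^{-d-1}.
\]
The integral of $\jp{x-\cdot}^{-d-1}$ is at most $C$, both against $\Lambda_j$ and against Lebesgue measure. Also $\check\gamma_j(1)\le C^j$. By induction,
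\[
|\widehat\gamma_t-\check\gamma_t|(\R^d)+\int|\widehat\rho_t-\check\rho_t|\le C^t\vartheta\le e^{\lambda t}H^{-n}\gamma_t(1)
\]
for a suitable $\lambda$. Both error bounds now follow from \eqref{eq:ratio} and Lemma \ref{lem:ideal}, applied to $\varphi$ and to the constant $1$.

It remains to count operations. The measures $\nu_t$ and $\widehat\gamma_t$ are supported in $\{|x|\le2tH\}$. The rows of $Q$ interact only through $\nu_{t-1}Q$, so step $t$ needs only the rows with $|x|\le2tH$. Each application of $F$ enlarges the support of a row by at most $2nh$ in each coordinate, and there are $n/\tau$ Picard iterations. Thus the number of grid points involved is at most a power of $tH$ that depends only on $d$. Algorithm \ref{alg:law} and the multiplication by $q_t$ in Algorithm \ref{alg:pf} have cost polynomial in this number, in $n\le H$ and in $1/\tau$.

Algorithm \ref{alg:lattice} inspects the $\mathcal{O}(N)$ integer points in a ball of radius $CM$. At each particle we evaluate $G_t$, $\varphi$ and the $n^d$ basis functions of its tile, which costs $\mathcal{O}(n^{d+1})$.
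\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:cost}}]
Since $K$ is non-decreasing, there is $m\le T$ with $K_me^{T/m}\le e\cK(T)$. Fix an integer $n_1\ge60d$ with $c_d/n_1\le d/(d+2s)$. With $C\ge1$ as in Theorem \ref{thm:error}, set $n=\max(n_1,\lfloor m/5\rfloor)$ and
\[
H=\big\lceil(C_0K_{5n})^{111}(2Ce^{\lambda T}/\epsilon)^{1/n}\big\rceil,\qquad
N=\big\lceil(2CT^{7d+5s+2}\epsilon^{-2})^{d/(d+2s)}\big\rceil .
\]
By Theorem \ref{thm:error} the algorithm is $(\epsilon,T)$-accurate. We have $m/10\le n\le n_1T$ and $K_{5n}\le\max(K_{5n_1},K_m)$. Also $T\le\cK(T)$, because $K_j\ge j$ for all $j$. Hence $TH\le C'\cK(T)^{112+10\lambda}\epsilon^{-1/n_1}$, and
\[
T(TH)^{c_d}\le C'\cK(T)^{\kappa/2}\epsilon^{-d/(d+2s)}\le C'\big(\cK(T)^\kappa+\epsilon^{-2d/(d+2s)}\big)
\]
for large constants $C'$ and $\kappa$. The remaining cost is of order $Tn^{d+1}N\le C'T^\kappa\epsilon^{-2d/(d+2s)}$.
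\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We first build a model whose symmetric solution is exponentially unstable. The mechanism is mean-field symmetry breaking, as in \cite{Da}. Let $\psi_0(x)=\exp(-\frac1x-\frac1{1-x})$ on $(0,1)$, extended by zero, and let $\chi(x)=\psi_0((x+1)/2)$, which is even. For $\Theta\ge1$ consider \eqref{eq:sde} with $d=1$, $b=1$, $\xi_2=0$ and
\begin{equation}\label{eq:hard}
\xi_1(x,y)=\Theta\tanh\frac{y-x}{\Theta},\qquad a_\psi(x,u)=-\tanh x+\chi(x)\tanh(\Theta(x+u))+\psi(x).
\end{equation}
Denote the solution by $X^\psi$.

\begin{lem}\label{lem:unstable}
There are absolute constants $\Theta\ge1$ and $c>0$ with the following property. For every smooth $\psi\ge0$ supported in $[0,1]$ with $|\psi|_1\le1$, and every $T\ge3$,
\[
\E\tanh X^\psi_T\ge c\min\Big(1,e^{T-5}\int\psi\Big).
\]
\end{lem}

\begin{proof}
In this proof $c,C$ do not depend on $\Theta$, $\psi$ or time. Put $w^\psi_t(x)=x+\E\xi_1(x,X^\psi_t)$. The drift at time $t$ is
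\[
-\tanh x+\chi(x)\tanh(\Theta w^\psi_t(x))+\psi(x).
\]
The generator applied to $\cosh$ is at most $C-\frac12\cosh$, so $\sup_t\E\cosh X_t^\psi\le C$. For $|x|\le1$ it follows that
\[
0\le\partial_xw^\psi_t(x)=\E\tanh^2\big((X^\psi_t-x)/\Theta\big)\le C\Theta^{-2}.
\]
So the drift is bounded by $3$ and is $C$-Lipschitz in $x$. The law of $X^0_t$ is symmetric, so $w_t^0(0)=0$ and $\Theta|w^0_t|\le C$ on $[-1,1]$.

Drive $X^\psi$ and $X^0$ by the same Brownian motion and let $D=X^\psi-X^0$. Then
\begin{equation}\label{eq:D}
\dot D_t\ge-C|D_t|+\chi(X^0_t)\big[\tanh(\Theta w^\psi_t)-\tanh(\Theta w^0_t)\big](X^0_t)+\psi(X^0_t).
\end{equation}
The function $\xi_1(x,\cdot)$ is increasing and $1$-Lipschitz, so $w^\psi_t-w^0_t\ge-\E D_t^-$. Hence $\E D_t^-\le(C+\Theta)\int_0^t\E D_r^-dr$, and therefore $D\ge0$.

Let $m_t=\E[\min(D_t,1)\mathbf{1}\{|X^0_t|\le1\}]$. Since $\partial_y\xi_1(x,y)\ge\cosh(3)^{-2}$ for $|x-y|\le3$, we have $w^\psi_t-w^0_t\ge cm_t$ on $[-1,1]$. The bracket in \eqref{eq:D} is thus at least $c\min(\Theta m_t,1)$ there. Integrating \eqref{eq:D}, and taking $c\le1/2$, gives for $t\ge3$
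\[
\min(D_t,1)\ge c\int_{t-2}^{t-1}\big[\chi(X^0_r)\min(\Theta m_r,1)+\psi(X^0_r)\big]dr .
\]
The lower bound in \eqref{eq:gauss} holds for $X^0$ uniformly in $\Theta$. With the moment bound, it shows that the density of $X^0_r$ is at least $c$ on $[-1,1]$ for $r\ge1$. It also gives $\mathbb{P}(|X^0_t|\le1\mid X^0_r=x)\ge c$ for $|x|\le1$ and $1\le t-r\le2$. Hence, for an absolute constant $c_1>0$,
\[
m_t\ge c_1\int_{t-2}^{t-1}\min(\Theta m_r,1)dr+c_1\int\psi,\qquad t\ge3 .
\]
Choose $\Theta=\max(1,e^2/c_1)$. By induction on $j$, $m_t\ge c_1\min(1,e^{2j}\int\psi)$ for $t\ge3+2j$. Finally $\E\tanh X^\psi_T=\E[\tanh X^\psi_T-\tanh X^0_T]\ge cm_T$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
Let $\varphi(x)=c_s\tanh x_1$, with $c_s>0$ such that $|\varphi|_s\le1$. Consider an $(\epsilon,T)$-accurate algorithm whose expected number of evaluations is at most $\mathsf n$ on every input. We bound $\mathsf n$ below by each of the two terms.

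\emph{The accuracy.} We use Bakhvalov's argument \cite{B}. Take $a=0$, $b=I_d$ and $\xi=0$. Let the observation space be $\{-1,1\}$ with the uniform probability as reference measure, let $G(x,y)=1+y\psi(x)$, and let $y_1=1$. Split $[1,2]^d$ into $k^d$ equal cubes, where $k=\lceil(2\mathsf n+1)^{1/d}\rceil$. Let $\psi_j$ be a fixed smooth non-negative bump, rescaled to the $j$th cube and to height $ck^{-s}$, and extended to an odd function. Put $\psi=\sum_j\sigma_j\psi_j$ with $\sigma_j=\pm1$. For small $c$ we have $|\psi|_s\le1/2$, so (A2) holds. Since $\varphi$ and $\psi$ are odd,
\[
\pi_1(\varphi)=\sum_j\sigma_jI_j,\qquad I_j=\E[(\varphi\psi_j)(W_1)]\ge ck^{-s-d}.
\]
Let the signs be independent and uniform. Each evaluation reveals at most one of them. Given the random numbers of the algorithm and the revealed signs, the other signs are still independent and uniform. The average MSE is therefore at least
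\[
(k^d-\mathsf n)\min_jI_j^2\ge c(\mathsf n+1)^{-1-2s/d}.
\]
For small $\epsilon_0$ this gives $\mathsf n\ge c\epsilon^{-2d/(d+2s)}$.

\emph{The horizon.} By the first bound we may assume that $T$ is large. Take $G\equiv1$, so that $\pi_T=\mu_T$. Let the first coordinate follow \eqref{eq:hard} and let the others be independent Brownian motions. The function $\psi_0$ is Gevrey of order two, and $\tanh$ is bounded and analytic in a strip. So there is an absolute constant $C_5\ge1$ such that $|\psi_0|_m,|a_0|_m,|\xi_1|_m\le(C_5m^2)^m$ for all $m\ge1$. Set $C_*=4C_5^2$ and
\[
k=\lfloor\cK(T)^{1/2}\rfloor,\qquad\psi_j^+(x)=e^{-T/2}\psi_0(kx-j),\qquad\psi_j^-(x)=-\psi_j^+(-x),\qquad0\le j<k .
\]
By \eqref{eq:K}, $k^m\le K_m^{m/2}e^{T/2}$ for every $m$. Hence
\[
|\psi_j^\pm|_m\le\big(C_5m^2K_m^{1/2}\big)^m\le K_m^m/2,
\]
and the models with drifts $a_0$ and $a_{\psi_j^\pm}$ all satisfy (A1). Since $k=e^{o(T)}$, for large $T$ we have $|\psi_j^+|_1\le1$ and $e^{T-5}\int\psi_j^+\ge1$. By Lemma \ref{lem:unstable} and reflection, the value of $\pi_T(\varphi)$ for the perturbation $\psi_j^\pm$ is $\pm\mathsf v_j$, where $\mathsf v_j\ge c>0$.

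Suppose that $\mathsf n\le k/2$, and run the algorithm on the drift $a_0$. For some $j$, with probability at least $1/2$, it never evaluates the drift at a point with $|x_1|\in(j/k,(j+1)/k)$. On this event it returns the same answer for $\psi_j^+$ and for $\psi_j^-$. One of the two mean square errors is then at least $\mathsf v_j^2/2$, which exceeds $\epsilon_0^2$ if $\epsilon_0$ is small. Hence $\mathsf n>k/2$.
\end{proof}

\end{document}
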